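# Limits of Bayesian Persuasion against SIS Epidemics with Forward-Looking Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far information alone can reduce an asymptomatic susceptible-infected-susceptible epidemic when agents remember every signal and plan ahead. The population is homogeneous and well mixed, prevalence is public, and infected agents prefer protection. A principal who observes infection states may commit to any history-dependent signalling scheme. For each positive discount rate, we derive an explicit lower bound $y^\star>0$ on long-run average prevalence. It holds at every *safe* equilibrium, meaning one where the proportion of unprotected infected agents vanishes, and at all equilibria under an explicit parameter inequality. We then construct a two-signal feedback scheme under which every equilibrium converges to $y^\star$ from any interior initial prevalence. This requires that the principal observe protection, together with a parameter condition that holds whenever an uninformed population would stay unprotected. If either requirement fails, no safe equilibrium converges to $y^\star$. For agents who minimize long-run average cost, we determine the least average prevalence at safe equilibria without either requirement.

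## I. Introduction

When infections are asymptomatic, an application that reports personal infection risk can influence who adopts protection. Hota, Satapathi and Maitra [1] formalized this idea for the susceptible-infected-susceptible (SIS) epidemic using Bayesian persuasion [3]. They showed that mixing false alarms with true ones can lower the endemic level below its value under full information disclosure (FID). Maitra, Hota and Paré [2] found the best static false alarm rate under a parameter restriction, and studied time-varying rates numerically.

In both works, agents are myopic and use only their latest signal. This matters, because a healthy agent is unlikely to receive many independent false alarms in a row. An agent who remembers frequent signals can therefore nearly infer its state. Foresight, on the other hand, gives the principal new instruments: it can reward protection with future information, or time its requests to epidemic waves. It is thus unclear whether persuasion becomes weaker or stronger against fully rational agents. The forward-looking case was posed as an open problem in [1].

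Existing results on dynamic persuasion do not settle it. The receivers in [4]–[7] are myopic. In [8], [9], information rewards a long-lived receiver, but the state does not depend on its actions. For a farsighted receiver who controls an observed Markov process, [10] gives hardness results and a feasible threat-based scheme, and [11] gives approximation algorithms. Mean-field persuasion is studied in [12] for linear-quadratic models. Epidemic games with hidden health states [13], [14] take the information structure as given. In our setting, each agent controls its own hidden state, and the transition rates are determined in equilibrium.

We consider the homogeneous population of [1], with public prevalence and with infected agents who prefer protection. Our contributions are as follows.

- We bound the average prevalence under all history-dependent schemes by an explicit number $y^\star$. The bound covers all safe equilibria, and all equilibria under a parameter inequality.
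- When protection is observed and condition (7) below holds, we attain the bound in every equilibrium with a scheme that uses no threats. We show that both requirements are necessary for a safe equilibrium to converge to $y^\star$.
- For agents who do not discount, we find the optimum over safe equilibria without either requirement.

Several ingredients have precedents. Holding beliefs at two points is the greedy policy of [4]–[6]. Evaluating actions as if no further information will arrive is the idea behind the advice-myopic agent of [10]. Certifying a steady state by a dissipation inequality is standard in economic predictive control [15], and our last construction adapts review strategies [16]. The main new steps are the inequality that rules out any gain from history dependence or waves, and the proof that all equilibria converge to the optimum.

## II. Problem Formulation

### A. Infection States and Signalling Schemes

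There is a unit mass of homogeneous agents. An agent does not observe its state $X(t)\in\{\mathtt S,\mathtt I\}$, and $\mathbb P[X(0)=\mathtt I]=y_0\in(0,1)$. We write $\mathbf 1_{\mathtt S}$ and $\mathbf 1_{\mathtt I}$ for the indicators of the current state. The agent chooses $a(t)\in[0,1]$, the instantaneous fraction of time for which it is protected.

A *signalling scheme* is any nonanticipative rule, announced in advance, for sending private signals. An agent's signal may depend on time, on the history of the population, on that agent's states, signals and actions so far, and on random draws that are independent across agents. The set of signals is arbitrary. A scheme is *action-blind* if it does not use the agent's actions.

A *strategy* selects $a(t)$ as a predictable function of the agent's entire signal history and its private random draws. It is admissible if, together with the scheme, it defines a process with the transition rates given below. We require that switching to a fixed action plan at a fixed time preserve admissibility.

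### B. Epidemic Evolution

Let
$$y=\mathbb E[\mathbf 1_{\mathtt I}],\qquad f=\mathbb E[(1-a)\mathbf 1_{\mathtt I}],\qquad s=\mathbb E[a\mathbf 1_{\mathtt S}]$$
be the proportions of infected, unprotected infected, and protected susceptible agents. The *population trajectory* $(y,f,s)$ is deterministic and known to the agents, and no single agent affects it.

Protected and unprotected infected agents transmit at rates $\beta_{\mathtt P}<\beta_{\mathtt U}$. Protection multiplies susceptibility by $\alpha\in(0,1)$. Put $\theta=1-\alpha$ and $\Delta=\beta_{\mathtt U}-\beta_{\mathtt P}$. A susceptible agent becomes infected at rate $(1-\theta a)\lambda$, and an infected agent recovers at rate $\gamma$, where
$$\lambda=\beta_{\mathtt P}y+\Delta f,\qquad \dot y=\lambda(1-y-\theta s)-\gamma y. \tag{1}$$
These are the dynamics of [1]. With $y_{\mathtt U}=1-\gamma/\beta_{\mathtt P}$, they imply $\dot y\ge-\gamma y$ and
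$$\dot y\ge\beta_{\mathtt P}y\,(y_{\mathtt U}-y-\theta s), \tag{2}$$
with equality in (2) when $f=0$.

### C. Costs

The cost rate is also that of [1]:
$$\mathcal C=aC_{\mathtt P}+(1-a)C_{\mathtt U}\mathbf 1_{\mathtt I}+(1-\theta a)\lambda L\,\mathbf 1_{\mathtt S}.$$
Here $C_{\mathtt P}$ is the cost of protection, $C_{\mathtt U}$ is the expected penalty for being infected and unprotected, and $L\ge0$ is the loss upon infection. Costs are not observed as they accrue, so signals are the agent's only source of private information. For a discount rate $r\ge0$, let
$$J_T=\mathbb E\int_0^Te^{-rt}\mathcal C\,dt .$$

## III. Characterization of the Optimal Prevalence

**Assumption 1.** $0<C_{\mathtt P}<C_{\mathtt U}$ and $0<\gamma<\beta_{\mathtt P}$.

This assumption holds throughout. Unlike [1], we allow $\alpha\beta_{\mathtt P}\le\gamma$, in which case universal protection would eliminate the disease.

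**Definition 1.** An *equilibrium* of a scheme consists of a population trajectory and a strategy that generates it and is optimal against it. For $r>0$, an optimal strategy minimizes $J_\infty$. For $r=0$, it satisfies $\limsup_{T\to\infty}(J_T-J_T')/T\le0$ for the cost $J'_T$ of every alternative. An equilibrium is *safe* if $f(t)\to0$.

Safety plays the role of the assumption in [1] that infected agents are always warned. It is a condition on behavior, and it restricts nothing over any finite period.

Define
$$c=C_{\mathtt U}-C_{\mathtt P},\qquad \rho=r+\gamma,\qquad \ell=C_{\mathtt U}+\rho L .$$
For a bounded Lipschitz function $W(t)$, let
$$\mathcal C_W=(\lambda W+ak)\mathbf 1_{\mathtt S}+(\dot W-\rho W+\ell-ac)\mathbf 1_{\mathtt I},\qquad k=C_{\mathtt P}-\theta\lambda W. \tag{3}$$
Apply Dynkin's formula to $V(u)=e^{-ru}(W(u)-L)\mathbf 1_{\mathtt I}$. Under every scheme and strategy, and for every bounded stopping time $\tau\ge t$, it gives
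$$\mathbb E\int_t^\tau e^{-ru}(\mathcal C-\mathcal C_W)\,du=\mathbb E[V(t)-V(\tau)]. \tag{4}$$
For $r>0$, we may therefore use $\mathcal C_W$ in place of $\mathcal C$ when comparing continuations from time $t$. For $r=0$, doing so changes cumulative costs by a bounded amount.

Next, define
$$\begin{aligned}\Gamma(y)&=cy-\frac{y_{\mathtt U}-y}{\theta}\Big(C_{\mathtt P}-\frac{\theta\ell\beta_{\mathtt P}y}{\rho+\beta_{\mathtt P}y}\Big)\\&=(c-\ell)y-\frac{C_{\mathtt P}}{\theta}(y_{\mathtt U}-y)+\frac{(\beta_{\mathtt P}+r)\ell y}{\rho+\beta_{\mathtt P}y}.\end{aligned} \tag{5}$$
This function is strictly concave, and $\Gamma(0)<0<\Gamma(y_{\mathtt U})$. It therefore has a unique zero $y^\star$ in $(0,y_{\mathtt U})$, and $\Gamma'(y^\star)>0$. Finding $y^\star$ amounts to solving an equation of degree at most two. Set
$$\begin{gathered}\lambda^\star=\beta_{\mathtt P}y^\star,\qquad s^\star=\frac{y_{\mathtt U}-y^\star}{\theta},\qquad \nu^\star=\frac{s^\star}{y^\star},\\ h=\frac{\ell}{\rho+\lambda^\star},\qquad w^\star=\lambda^\star h,\qquad k^\star=C_{\mathtt P}-\theta w^\star .\end{gathered} \tag{6}$$
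The equation $\Gamma(y^\star)=0$ reads $c=\nu^\star k^\star$, so $k^\star>0$. Attainability of $y^\star$ will depend on the condition
$$\lambda^\star\nu^\star\le\gamma,\qquad\text{equivalently}\qquad y^\star\ge1-\frac{(2-\alpha)\gamma}{\beta_{\mathtt P}}. \tag{7}$$

### A. Calibrated Alerts

The *calibrated scheme* uses two signals, $\bar{\mathtt S}$ (clear) and $\bar{\mathtt I}$ (alert). The principal maintains one variable, the number $\nu$ of false alerts per true alert:
$$\dot\nu=\min\{(1+\nu)(\gamma-\lambda\nu),\ \gamma(\nu^\star-\nu)\},\qquad \nu(0)=\min\Big\{\nu^\star,\frac{1-y_0}{y_0}\Big\}. \tag{8}$$
This keeps $\nu$ between $\min\{\nu(0),\gamma/\beta_{\mathtt U}\}$ and $\nu^\star$. Initially, every infected agent is alerted, and each susceptible agent is alerted with probability $\nu(0)y_0/(1-y_0)$. Afterwards, writing $\sigma=1-\theta a$ for the agent's current susceptibility, signals change as follows.

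- A clear agent is alerted as soon as it becomes infected. It also receives false alerts at rate $\nu\sigma\lambda$.
- Recovery is not announced. An alerted agent who is susceptible is cleared at rate
$$\eta=\frac{(1+\nu)(\gamma-\nu\sigma\lambda)-\dot\nu}{\nu},$$
which is bounded and nonnegative by (8).

To describe best responses, let $[x]_+=\max\{x,0\}$ and define
$$\Psi_\nu(w)=\begin{cases}w+[c-\nu(C_{\mathtt P}-\theta w)]_+,&\theta w\le C_{\mathtt P},\\ \alpha w+C_{\mathtt U},&\theta w>C_{\mathtt P},\end{cases}$$
$$G(W,\lambda,\nu)=\rho W-\ell+\Psi_\nu(\lambda W).$$
For nonnegative arguments, $G$ is locally Lipschitz, nondecreasing in $W$ and $\lambda$, and nonincreasing in $\nu$. Since $0\le\Psi_\nu(w)\le w+c$ and $\lambda\le\beta_{\mathtt U}$,
$$G(\underline W,\lambda,\nu)<0<G(\overline W,\lambda,\nu),\qquad \underline W=\frac{\ell-c}{2(\rho+\beta_{\mathtt U})},\quad \overline W=\frac{2\ell}{\rho}. \tag{9}$$

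**Proposition 1.** *Fix a population trajectory, let $r>0$, and consider the calibrated scheme.*

1. *Under every strategy, the agent's posterior probability of infection is $0$ when it is clear and $1/(1+\nu(t))$ when it is alerted.*
2. *The equation $\dot W=G(W,\lambda,\nu)$ has a solution that stays in $[\underline W,\overline W]$. Take any such solution and let $k=C_{\mathtt P}-\theta\lambda W$. A strategy is optimal if and only if, almost surely at almost all times, $a$ minimizes $ak$ when the agent is clear and maximizes $a(c-\nu k)$ when it is alerted.*

*Proof.* A clear agent is susceptible by construction. When an alert begins, the odds of being susceptible rather than infected are $\nu$. During the alert, the agent learns only that it continues, so its action is a function of time given its earlier history and private draws.

Let $\pi_{\mathtt S}$ and $\pi_{\mathtt I}$ be the conditional probabilities that this alert is still running and the agent is in the indicated state. Then
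$$\dot\pi_{\mathtt I}=\sigma\lambda\pi_{\mathtt S}-\gamma\pi_{\mathtt I},\qquad \dot\pi_{\mathtt S}=\gamma\pi_{\mathtt I}-(\sigma\lambda+\eta)\pi_{\mathtt S}.$$
The ratio $n=\pi_{\mathtt S}/\pi_{\mathtt I}$ satisfies $\dot n=(1+n)(\gamma-n\sigma\lambda)-\eta n$. By the choice of $\eta$, so does $\nu$. Hence $n=\nu$, which proves the first claim.

By (9), $[\underline W,\overline W]$ is invariant backward in time. Solving backward from times tending to infinity and taking a locally uniform subsequential limit gives $W$.

By the first claim, the expectation of $\mathcal C_W$ given the agent's history is
$$\lambda W+ak\quad\text{when clear},\qquad \frac{\nu\lambda W+\Psi_\nu(\lambda W)-a(c-\nu k)}{1+\nu}\quad\text{when alerted}.$$
Both expressions have the same minimum over $a\in[0,1]$, namely $\lambda W-[-k]_+$. This minimum does not depend on the strategy, so the second claim follows from (4). ∎

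### B. Agents Who Discount

The following is our main result. Its proof is in Appendix A.

**Theorem 1.** *Let Assumption 1 hold, and let $r>0$ and $y_0\in(0,1)$. Define*
$$\kappa=\Delta\sup_{0<y\le1}(1-y)\Big(\frac{2\ell}{2\rho+\beta_{\mathtt P}y}-\frac{\alpha C_{\mathtt P}}{\theta\beta_{\mathtt P}y}\Big)-c .$$

1. *There is a constant $B$, depending only on the parameters and $y_0$, such that every equilibrium of every scheme satisfies*
$$\int_0^Ty\,dt\ \ge\ y^\star T-B-\frac{\kappa}{\Gamma'(y^\star)}\int_0^Tf\,dt\qquad\text{for all }T\ge0.$$
*In particular, $\liminf_{T\to\infty}\frac1T\int_0^Ty\,dt\ge y^\star$ at every safe equilibrium, and at every equilibrium if $\kappa\le0$.*
2. *If (7) holds, the calibrated scheme has an equilibrium. Every one of its equilibria is safe and satisfies $y(t)\to y^\star$.*
3. *There is $\varepsilon_0>0$, depending only on the parameters, with the following property. If (7) fails, or if the scheme is action-blind, then every safe equilibrium satisfies $\limsup_{t\to\infty}|y(t)-y^\star|\ge\varepsilon_0$.*

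### C. Agents Who Do Not Discount

When $r=0$, the principal can infer protection from an agent's long-run infection record. Define
$$p_b(\lambda)=\frac{(1-\theta b)\lambda}{(1-\theta b)\lambda+\gamma},\qquad m(p,b)=bC_{\mathtt P}+\big((1-b)C_{\mathtt U}+\gamma L\big)p,$$
$$\Omega(y)=\min_{b\in[0,1]}m\big(p_b(\beta_{\mathtt P}y),b\big),\qquad \Xi(y)=(C_{\mathtt P}+\gamma L)y+\frac{C_{\mathtt P}}{\theta}(y_{\mathtt U}-y).$$
At a steady state with prevalence $y$ and $f=0$, the population's average cost is $\Xi(y)$. The least average cost of a constant action is $\Omega(y)$. Let $y_{\mathtt P}=1-\gamma/(\alpha\beta_{\mathtt P})$.

**Theorem 2.** *Let Assumption 1 hold, and let $r=0$ and $y_0\in(0,1)$. The number*
$$y^\circ=\min\big\{y\in\big[[y_{\mathtt P}]_+,\,y_{\mathtt U}\big]:\ \Xi(y)\le\Omega(y)\big\}$$
*is well defined and positive, and it equals $y^\star$ if (7) holds. Moreover:*

1. *Every safe equilibrium of every scheme satisfies $\liminf_{T\to\infty}\frac1T\int_0^Ty\,dt\ge y^\circ$.*
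2. *There is an action-blind scheme, which at each time either reveals the agent's state or stays silent, that has an equilibrium with $f\equiv0$ and $y(t)\to y^\circ$.*

The proof is in Appendix B.

### D. Discussions

Under (7), Theorem 1 solves the principal's problem over safe equilibria, and over all equilibria if also $\kappa\le0$. In these classes, additional signals, promises, punishments and induced waves cannot improve on two signals whose meaning is kept accurate.

Condition (7) is automatic if $\beta_{\mathtt P}\le(2-\alpha)\gamma$. It also covers the usual starting point of a persuasion problem, in which the desired action is not taken without information. To see this, let $r>0$, and suppose that without signals there is a stationary endemic equilibrium in which nobody protects. There $\lambda=\beta_{\mathtt U}-\gamma$, and the odds of infection are $\lambda/\gamma$. By (4) with $W=\ell/(\rho+\lambda)$, a short period of protection is unprofitable only if
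$$c\lambda\le\gamma\Big(C_{\mathtt P}-\frac{\theta\ell\lambda}{\rho+\lambda}\Big).$$
This inequality persists when $\lambda$ is decreased to $\lambda^\star$, where it becomes (7).

The advantage of partial disclosure found in [1] survives memory and foresight whenever Case 2 of Theorem 1 applies. Indeed, Appendix A shows that every FID equilibrium has average prevalence strictly above $y^\star$. On the other hand, no scheme has an equilibrium with $y(t)\to0$, since such an equilibrium would be safe. This holds even when mandatory protection would eliminate the disease.

The discount rate enters the first line of (5) only through
$$\frac{\ell}{\rho+\beta_{\mathtt P}y}=L+\frac{C_{\mathtt U}-L\beta_{\mathtt P}y}{\rho+\beta_{\mathtt P}y}.$$
Greater patience therefore lowers $y^\star$ when $L\lambda^\star<C_{\mathtt U}$, and raises it when $L\lambda^\star>C_{\mathtt U}$. As $r\to\infty$, the equation $\Gamma(y)=0$ becomes the indifference condition that defines the threshold $\mu_{\mathtt S}^{\max}$ in [1], [2].

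## IV. Numerical Results

We evaluate the formulas at the following parameters, taken from [2].

| $\alpha$ | $\beta_{\mathtt P}$ | $\beta_{\mathtt U}$ | $\gamma$ | $L$ | $C_{\mathtt P}$ | $C_{\mathtt U}$ |
|---|---|---|---|---|---|---|
| 0.45 | 0.5 | 0.65 | 0.2 | 80 | 20 | 25 |

Here $\kappa\approx-0.06$ at $r=0$, and $\kappa$ is nonincreasing in $r$. Condition (7) reads $y^\star\ge0.38$ and holds for all $r$. For every $r>0$, the calibrated scheme is therefore optimal among all schemes and all equilibria.

| $r$ | $\to0$ | $0.1$ | $1$ | $\to\infty$ |
|---|---|---|---|---|
| Optimal prevalence $y^\star$ | 0.448 | 0.452 | 0.462 | 0.468 |
| Posterior under alert, $1/(1+\nu^\star)$ | 0.618 | 0.627 | 0.649 | 0.660 |

The stationary prevalence under FID is $0.6$. In this example, forward-looking agents with perfect recall can be led to a lower prevalence than the myopic value $0.468$.

## V. Conclusion and Future Work

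We identified the least long-run prevalence attainable at safe equilibria in two settings: for discounting agents whose protection is observed, under (7), and for agents who do not discount, under Assumption 1 alone. In the first setting, one feedback scheme attains the optimum in every equilibrium, and the restriction to safe equilibria is unnecessary when $\kappa\le0$.

For $r>0$, we have not determined the optimum when (7) fails or when the scheme must be action-blind. Our bound also leaves room for gains from unsafe equilibria when $\kappa>0$. These cases and heterogeneous contact networks remain open.

## Appendix A: Proof of Theorem 1

In both appendices we write $\beta=\beta_{\mathtt P}$. Differential relations hold almost everywhere.

### Case 1: The lower bound

*Step 1: An incentive constraint.* Fix an equilibrium, and let
$$H(t)=\ell\int_t^\infty\exp\Big(-\int_t^u(\rho+\lambda)\Big)du .$$
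Then $\dot H=(\rho+\lambda)H-\ell$ and $\ell/(\rho+\beta_{\mathtt U})\le H\le\ell/\rho$. With $k=C_{\mathtt P}-\theta\lambda H$, formula (3) becomes
$$\mathcal C_H=\lambda H-a(c\mathbf 1_{\mathtt I}-k\mathbf 1_{\mathtt S}).$$
Define
$$g=c(y-f)-ks,\qquad R(t)=\int_t^\infty e^{-r(u-t)}g(u)\,du .$$
Consider any strategy $a'$ that agrees with the equilibrium strategy before time $t$, and write $\mathbb E'$ for expectation under it. Optimality and (4) give
$$R(t)\ \ge\ \mathbb E'\int_t^\infty e^{-r(u-t)}a'(c\mathbf 1_{\mathtt I}-k\mathbf 1_{\mathtt S})\,du. \tag{10}$$
Taking $a'=0$ after time $t$ shows that $R\ge0$. Also, $R$ is bounded in terms of the parameters, and $g=rR-\dot R$.

*Step 2: A comparison function.* Define $K$ like $H$, with $\beta y$ in place of $\lambda$. Then $H\le K\le\ell/\rho$ and
$$\dot K=(\rho+\beta y)K-\ell. \tag{11}$$
Let $\phi=\ell/(\rho+\beta y/2)$. Since $\dot y\ge-\gamma y$ and $\gamma\le\rho$,
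$$\dot\phi\le\frac{\gamma\beta y/2}{\rho+\beta y/2}\,\phi\le\frac{\beta y}{2}\phi=(\rho+\beta y)\phi-\ell .$$
Thus $\frac{d}{dt}(K-\phi)\ge(\rho+\beta y)(K-\phi)$. As $K-\phi$ is bounded, it follows that $K\le\phi$.

*Step 3: A dissipation inequality.* Put $x=1-y-\theta s$, so that $x\ge\alpha(1-y)$. Equations (1) and (11) give the identities
$$\theta\lambda Ks=(\beta+r)Ky-\ell y+\Delta fK(1-y)-\frac{d}{dt}(Ky),$$
$$\theta s=y_{\mathtt U}-y+\frac{\Delta fx}{\beta y}-\frac1\beta\frac{d}{dt}\log y .$$
Substitute them into $g\le c(y-f)-C_{\mathtt P}s+\theta\lambda Ks$. The resulting coefficient of $f$ is
$$\Delta\Big(K(1-y)-\frac{C_{\mathtt P}x}{\theta\beta y}\Big)-c,$$
which is at most $\kappa$ by Step 2. Hence
$$g\le(c-\ell)y-\frac{C_{\mathtt P}}{\theta}(y_{\mathtt U}-y)+(\beta+r)Ky+\kappa f+\frac{d}{dt}\Big[\frac{C_{\mathtt P}}{\theta\beta}\log y-Ky\Big]. \tag{12}$$

To bound $Ky$, write (11) in the two forms
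$$\beta yK=\dot K+\ell-\rho K,\qquad \frac{\ell}{K}=\rho+\beta y-\frac{d}{dt}\log K .$$
Combining these with $K\ge2h-h^2/K$ and $\ell=(\rho+\lambda^\star)h$ yields
$$Ky\le hy^\star+\frac{\rho h^2}{\ell}(y-y^\star)+\frac1\beta\frac{d}{dt}\Big[K-\frac{\rho h^2}{\ell}\log K\Big].$$
The first two terms on the right form the tangent to $\ell y/(\rho+\beta y)$ at $y^\star$. Comparing (12) with the second line of (5), we obtain
$$g\le\Gamma'(y^\star)(y-y^\star)+\kappa f+\dot Q,$$
where
$$Q=\frac{C_{\mathtt P}}{\theta\beta}\log y-Ky+\frac{\beta+r}{\beta}\Big(K-\frac{\rho h^2}{\ell}\log K\Big).$$

Since $y\le1$ and $K$ lies in a fixed compact subset of $(0,\infty)$, the difference $Q(T)-Q(0)$ is bounded above in terms of the parameters and $y_0$. Integrating and using $g=rR-\dot R$ gives, for a constant $B'$ of the same kind,
$$\Gamma'(y^\star)\int_0^T(y-y^\star)\,dt+\kappa\int_0^Tf\,dt\ \ge\ r\int_0^TR\,dt-B'. \tag{13}$$
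As $R\ge0$, Case 1 follows.

We also verify the claim about FID made in Section III-D. Under FID, an infected agent's action affects only its current cost, so $f=0$. The agent can protect until its current infection, if any, ends and never protect afterwards. By (10), $R(t)\ge cy(t)/\rho$. Then (13) gives $\liminf\frac1T\int_0^Ty\,dt>y^\star$.

### Case 2: The calibrated scheme

Let $u_0(t)$ and $u_1(t)$ be the mean actions of clear and alerted agents. By Proposition 1,
$$f=(1-u_1)y,\qquad s=u_1\nu y+u_0\big(1-(1+\nu)y\big). \tag{14}$$
Take $W$ and $k$ as in that proposition, and put $w_\nu=(C_{\mathtt P}-c/\nu)/\theta$. Since $\nu\le\nu^\star$, we have $w_\nu\le w^\star$.

The sign of $c-\nu k$ is that of $\lambda W-w_\nu$. In equilibrium, a positive sign forces $\lambda=\beta y$, and a negative sign forces $\lambda=\beta_{\mathtt U}y$. Optimality for alerted agents is therefore equivalent to
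$$\lambda=\text{the projection of }w_\nu/W\text{ onto }[\beta y,\beta_{\mathtt U}y]. \tag{15}$$
Optimality for clear agents means that $u_0=0$ when $k>0$ and $u_0=1$ when $k<0$.

*Step 1: Existence.* Define $\lambda$ by (15), and set
$$u_1=\frac{\beta_{\mathtt U}-\lambda/y}{\Delta},\qquad u_0=\min\{1,j[-k]_+\}$$
for a positive integer $j$. Then (1), (8), (14) and $\dot W=G$ form a locally Lipschitz system on $y,\nu,W>0$.

The constraint $(1+\nu)y\le1$ is preserved. Indeed, on its boundary $\dot y\le y(\lambda\nu-\gamma)$, so (8) gives $\frac{d}{dt}[(1+\nu)y]\le0$. Also, $y\ge y_0e^{-\gamma t}$. Solutions thus exist for as long as $W\in[\underline W,\overline W]$.

By (9), the values of $W(0)$ for which $W$ first exits this interval through the top form a nonempty relatively open set. The same is true for the bottom, and the two sets are disjoint. By connectedness, some solution never exits.

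Choose such a solution for each $j$. Their derivatives are uniformly bounded. Along a subsequence, $(y,\nu,W)$ therefore converges locally uniformly, as do $\lambda$ and $u_1$, while $u_0$ converges weak-$*$. The equations are affine in $u_0$, so they pass to the limit. In the limit, $u_0=0$ where $k>0$ and $u_0=1$ where $k<0$.

By Proposition 1, it is optimal to play $u_0$ when clear and $u_1$ when alerted. Given $\lambda,\nu,u_0,u_1$, the resulting infection probability solves the same linear equation as $y$, with the same initial value. The strategy thus generates the trajectory, and we have an equilibrium.

*Step 2: Convergence from above.* Now take any equilibrium. After a change on a null set, (15) holds at all times. Let
$$\Lambda=\max\{\lambda^\star,\limsup\lambda\},\qquad \xi=\lambda^\star/\Lambda .$$
By (7), $\Lambda\xi\nu^\star\le\gamma$. For any $\epsilon>0$, both terms in (8) are therefore bounded below by a positive constant at late times with $\nu\le\xi\nu^\star-\epsilon$. Hence
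$$\liminf\nu\ge\xi\nu^\star. \tag{16}$$
Condition (7) also gives $c\lambda^\star\le\gamma k^\star<\rho C_{\mathtt P}$. Thus $c(\rho+\lambda^\star)<\rho C_{\mathtt U}\le\rho\ell$, that is, $c<\rho h$.

Suppose that $\xi<1$. Using $c=\nu^\star k^\star$ and $\ell=\rho h+w^\star$, we compute
$$G(w^\star/\Lambda,\Lambda,\xi\nu^\star)=\xi\rho h-\ell+w^\star+(1-\xi)c=(1-\xi)(c-\rho h)<0 .$$
Choose $W_1>w^\star/\Lambda$ with $G(W_1,\Lambda,\xi\nu^\star)<0$. By (16) and the continuity and monotonicity of $G$, the derivative $\dot W$ is below a negative constant at late times with $W\le W_1$. Since $W$ stays positive, we must have $W>W_1$ at all late times.

Then (15) gives $\lambda\le\max\{\beta y,w^\star/W_1\}$, and so $\limsup\beta y=\Lambda$. Take $\delta>0$ small enough that $\Lambda-\delta>w^\star/W_1$. At late times with $\beta y\ge\Lambda-\delta$, we have $\lambda=\beta y$ and $u_1=1$. By (14) and (16), $s\ge\nu y\ge s^\star-O(\delta)$ at these times. Equality in (2) gives
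$$\dot y\le\beta y\,\big(y^\star-y+O(\delta)\big),$$
which is below a negative constant if $\delta$ is small. Hence $\limsup\beta y\le\Lambda-\delta$, a contradiction. We conclude that $\limsup\lambda\le\lambda^\star$ and $\nu\to\nu^\star$.

*Step 3: Convergence from below.* Suppose that $\mu=\liminf\beta y<\lambda^\star$. We claim that, for some $\delta\in(0,\lambda^\star-\mu)$,
$$(\mu+\delta)W<w^\star\quad\text{at all late times}.$$
If $\mu=0$, this follows from the boundedness of $W$. If $\mu>0$, then
$$G(w^\star/\mu,\mu,\nu^\star)=\rho w^\star/\mu-\rho h>0 .$$
Choose $0<W_2<w^\star/\mu$ with $G(W_2,\mu,\nu^\star)>0$. Since $\nu\le\nu^\star$ and $\liminf\lambda\ge\mu$, having $W\ge W_2$ at a late time would make $W$ unbounded. This proves the claim.

At late times with $\beta y\le\mu+\delta$, the claim and (15) give $\lambda W\le w^\star$. Hence $k>0$, $u_0=0$ and $s\le\nu^\star y$. By (2),
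$$\dot y/y\ge\beta(1+\theta\nu^\star)(y^\star-y),$$
which is above a positive constant at these times. Thus $\liminf\beta y\ge\mu+\delta$, a contradiction.

Since $\beta y\le\lambda$, Steps 2 and 3 show that both quantities converge to $\lambda^\star$. Therefore $y\to y^\star$ and $f\to0$.

### Case 3: Necessity

Consider a safe equilibrium with $\limsup|y-y^\star|<\varepsilon$, where $\varepsilon$ is small. We use $H$, $k$ and $R$ from Case 1. Implicit constants depend only on the parameters.

At late times, $\lambda=\lambda^\star+O(\varepsilon)$, $H=h+O(\varepsilon)$ and $k=k^\star+O(\varepsilon)>0$. By (13) and (1), for all large $T$,
$$\frac1T\int_0^TR\,dt=O(\varepsilon),\qquad \frac1T\int_0^T\lambda s\,dt=\lambda^\star s^\star+O(\varepsilon). \tag{17}$$
In each of the two situations, we show that this is impossible for $\varepsilon$ below a fixed positive number.

*(a) Condition (7) fails.* Then $cp-k^\star(1-p)>0$ at $p=\lambda^\star/(\lambda^\star+\gamma)$. Starting at a late time $t$, let the agent stay unprotected for a duration $T_1$, protect for a duration $\delta$, and never protect again. While it protects, its infection probability is $p+O(e^{-\gamma T_1}+\delta+\varepsilon)$.

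Fix $T_1$ large and $\delta$ small. For all sufficiently small $\varepsilon$, (10) then bounds $R(t)$ below by a positive constant independent of $\varepsilon$. This contradicts (17).

*(b) The scheme is action-blind.* The equilibrium action $a$ is now a predictable function of the state history and independent random draws. Consider the following deviation at a late time $t$. The agent stays unprotected on $[t,t+\delta)$. On $[t+\delta,t+2\delta)$, it takes the action that the equilibrium strategy assigns to its signals. It never protects afterwards.

By the change-of-intensity formula for point processes [17], the law up to time $t+2\delta$ under this deviation has density
$$Z=\exp\Big(-\theta\int_t^{t+\delta}\lambda a\mathbf 1_{\mathtt S}\,du\Big)\prod_\tau\frac1{1-\theta a(\tau)}$$
with respect to the equilibrium law. The product is over infection times in $[t,t+\delta)$. Let
$$Y=\int_{t+\delta}^{t+2\delta}e^{-r(u-t)}a(c\mathbf 1_{\mathtt I}-k\mathbf 1_{\mathtt S})\,du .$$
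By (10), $R(t)\ge\mathbb E[ZY]$. Also,
$$\mathbb E[Y]=e^{-r\delta}R(t+\delta)-e^{-2r\delta}R(t+2\delta)\ge-R(t+2\delta).$$
Consequently,
$$R(t)+R(t+2\delta)\ge\mathbb E[(Z-1)Y]. \tag{18}$$

Let $N$ count the state changes in $[t,t+2\delta]$. It is dominated by a Poisson variable of mean $O(\delta)$, while $Z\le\alpha^{-N}$ and $|Y|=O(\delta)$. We split the expectation in (18) into four parts.

- Paths with $N\ge2$ contribute $O(\delta^3)$.
- Paths with $N=0$ contribute a nonnegative amount. If the agent is infected, then $Z=1$. If it is susceptible, then $Z\le1$ and $Y\le0$.
- Paths with $N=1$ and no infection in $[t,t+\delta)$ have $|Z-1|=O(\delta)$ and probability $O(\delta)$. They contribute $O(\delta^3)$.
- On the remaining event $A$, which has probability $O(\delta)$, the only change is an infection at some $\tau<t+\delta$. There
$$Z-1=\frac{\theta a(\tau)}{1-\theta a(\tau)}+O(\delta),\qquad 0\le Y=c\delta-c\int_{t+\delta}^{t+2\delta}(1-a)\mathbf 1_{\mathtt I}\,du+O(\delta^2).$$

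The infection intensity is at least $\alpha\lambda\mathbf 1_{\mathtt S}$, so
$$\mathbb E[a(\tau);A]\ge\alpha\int_t^{t+\delta}\lambda s\,du-O(\delta^2).$$
Adding the four parts gives
$$\mathbb E[(Z-1)Y]\ge\alpha\theta c\,\delta\int_t^{t+\delta}\lambda s\,du-c\int_{t+\delta}^{t+2\delta}f\,du-O(\delta^3).$$
Averaging (18) over $t$, and using (17) and $f\to0$, we obtain
$$O(\varepsilon)\ge\alpha\theta c\lambda^\star s^\star\delta^2-O(\delta^3).$$
For a fixed small $\delta$, this bounds $\varepsilon$ away from zero. ∎

## Appendix B: Proof of Theorem 2

### Properties of $y^\circ$

For $\lambda>0$, define the affine function
$$\Xi_\lambda(p)=(C_{\mathtt P}+\gamma L)p+\frac{C_{\mathtt P}}{\theta}\Big(1-p-\frac{\gamma p}{\lambda}\Big).$$
Then $\Xi(y)=\Xi_{\beta y}(y)$. Since $C_{\mathtt U}>C_{\mathtt P}$ and $\theta b(1-p_b)=1-p_b-\gamma p_b/\lambda$, we also have $m(p_b,b)\ge\Xi_\lambda(p_b)$. The slope $d(\lambda)$ of $\Xi_\lambda$ is continuous and tends to $-\infty$ as $\lambda\to0$. One of the following must hold.

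- $d(\beta y_{\mathtt U})\le0$. Then $\Xi\le\Omega$ at $y_{\mathtt U}$, because $p_b(\beta y_{\mathtt U})\le y_{\mathtt U}$ for all $b$.
- $y_{\mathtt P}>0$ and $d(\beta y_{\mathtt P})\ge0$. Then $\Xi\le\Omega$ at $y_{\mathtt P}$, because $p_b(\beta y_{\mathtt P})\ge y_{\mathtt P}$ for all $b$.
- $d(\beta y)=0$ at some $y\in([y_{\mathtt P}]_+,y_{\mathtt U})$. Then $\Xi\le\Omega$ there.

The closed set defining $y^\circ$ is thus nonempty. It excludes $0$, since $\Xi(0)>0=\Omega(0)$.

By (5), $m(p_0(\beta y),0)-\Xi(y)=\Gamma(y)$, so $y^\circ\ge y^\star$. Suppose now that (7) holds. Then $y^\star\ge y_{\mathtt P}$, because $2-\alpha\le1/\alpha$. At $\lambda=\lambda^\star$ we have $p_b/(1-p_b)\le\lambda^\star/\gamma\le k^\star/c$, and therefore
$$m(p_b,b)-m(p_0,0)=b\big(k^\star(1-p_b)-cp_b\big)\ge0 .$$
Hence $\Omega(y^\star)=\Xi(y^\star)$, and $y^\circ=y^\star$.

### Case 1: The lower bound

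Take a safe equilibrium, and write $\langle\cdot\rangle$ for the average over $[0,T]$. Let $\langle y\rangle\to\bar y$ along a sequence $T\to\infty$. We may assume that $\bar y\le y_{\mathtt U}$.

Dividing (2) by $y$ and integrating gives $\theta\langle s\rangle\ge y_{\mathtt U}-\bar y-o(1)$. Since $s\le1-y$, it follows that $\bar y\ge y_{\mathtt P}$. The equilibrium cost rate is $C_{\mathtt P}(y+s)+cf+L(\dot y+\gamma y)$, so its average is at least $\Xi(\bar y)-o(1)$.

An agent who always plays $b$ has an infection probability $p$ satisfying $\dot p=(1-\theta b)\lambda(1-p)-\gamma p$, and its cost rate is $m(p,b)+L\dot p$. As $p$ is bounded away from $1$, dividing by $1-p$ and averaging gives
$$\gamma\Big\langle\frac{p}{1-p}\Big\rangle\to(1-\theta b)\beta\bar y .$$
By Jensen's inequality, $\langle p\rangle\le p_b(\beta\bar y)+o(1)$. For the best $b$, the average cost of this deviation is at most $\Omega(\bar y)+o(1)$. Equilibrium thus requires $\Xi(\bar y)\le\Omega(\bar y)$, and so $\bar y\ge y^\circ$.

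### Case 2: Attainment

*Step 1: The scheme.* Let
$$\lambda^\circ=\beta y^\circ,\qquad b^\circ=\frac{y_{\mathtt U}-y^\circ}{\theta(1-y^\circ)}\in[0,1].$$
Then $(1-\theta b^\circ)\beta(1-y^\circ)=\gamma$. Divide time into stages, where stage $n$ consists of $n$ blocks of length $n^4$. Each stage starts with truthful disclosure. At the end of a block $I$, the principal computes
$$D_I=\#\{\text{infections of the agent in }I\}-\int_I(1-\theta b^\circ)\lambda\mathbf 1_{\mathtt S}\,dt .$$
If $|D_I|>n^3$, the agent fails the block and receives no information for the rest of the stage. This scheme is action-blind. Under any strategy,
$$D_I=M_I+\theta\int_I\lambda(b^\circ-a)\mathbf 1_{\mathtt S}\,dt, \tag{19}$$
where $M_I$ is a martingale increment with $\mathbb E[M_I^2]\le\beta_{\mathtt U}n^4$.

*Step 2: The trajectory.* Let agents play $b^\circ$ when told that they are susceptible, and $1$ otherwise. This determines the population trajectory block by block, with $f\equiv0$.

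By (19) and Chebyshev's inequality, the proportion of agents who fail some block in stage $n$ is at most $\beta_{\mathtt U}/n$. Hence $s=b^\circ(1-y)+o(1)$, and
$$\dot y/y=\beta(1-\theta b^\circ)(y^\circ-y)+o(1).$$
It follows that $y\to y^\circ$ and $\lambda\to\lambda^\circ$, and that the average cost tends to $\Xi(y^\circ)$.

It remains to show that no strategy does better. Fix any strategy. Measured from the start of stage $n$, let $\tau\le n^5$ be the time at which disclosure ends.

*Step 3: Cost before $\tau$.* In (3), take the constant
$$W=\frac{\ell-c-b^\circ C_{\mathtt P}}{\gamma+(1-\theta b^\circ)\lambda^\circ}.$$
At $\lambda=\lambda^\circ$, this makes $\mathcal C_W$ the same for a susceptible agent playing $b^\circ$ and an infected agent playing $1$. Averaging these two values with weights $1-y^\circ$ and $y^\circ$ shows that they equal $\Xi(y^\circ)$. With $k^\circ=C_{\mathtt P}-\theta\lambda^\circ W$, we obtain
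$$\mathcal C_W=\Xi(y^\circ)+k^\circ(a-b^\circ)\mathbf 1_{\mathtt S}+c(1-a)\mathbf 1_{\mathtt I}+o(1).$$
In a block that is passed, (19) gives
$$\Big|\int_I(a-b^\circ)\mathbf 1_{\mathtt S}\,dt\Big|\le\frac{n^3+|M_I|}{\theta\lambda^\circ}+o(n^4).$$
At most one failed block precedes $\tau$, and it contributes $O(n^4)$. By (4), the expected cost in the stage before $\tau$ is therefore at least $\Xi(y^\circ)\,\mathbb E[\tau]-o(n^5)$.

*Step 4: Cost after $\tau$.* Condition on the agent's history at $\tau$ and its private draws. Until the stage ends, its action is then a function of time. Its belief satisfies $\dot p=(1-\theta a)\lambda(1-p)-\gamma p$, and its cost rate is $m(p,a)+L\dot p$.

Replace $\lambda$ by $\lambda^\circ$ and the initial belief by $y^\circ$. The belief equation contracts at rate at least $\gamma$, so this changes the cumulative cost by $o(n^5)$, uniformly over strategies.

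The modified belief stays in $[p_1(\lambda^\circ),p_0(\lambda^\circ)]$. Each $p$ in this interval equals $p_b(\lambda^\circ)$ for a unique $b=b(p)\in[0,1]$, and $\dot p=\theta\lambda^\circ(1-p)(b(p)-a)$. Thus
$$m(p,a)=m(p,b(p))+(C_{\mathtt P}-C_{\mathtt U}p)(a-b(p))\ \ge\ \Omega(y^\circ)-\frac{C_{\mathtt P}-C_{\mathtt U}p}{\theta\lambda^\circ(1-p)}\,\dot p .$$
The last term is the derivative of a bounded function of $p$. The expected cost after $\tau$ is therefore at least $\Omega(y^\circ)\,\mathbb E[n^5-\tau]-o(n^5)$.

Since $\Omega(y^\circ)\ge\Xi(y^\circ)$, stage $n$ costs at least $\Xi(y^\circ)n^5-o(n^5)$. Each stage is asymptotically negligible compared with the time before it, so every strategy has $\liminf J_T/T\ge\Xi(y^\circ)$. The strategy of Step 2 is therefore optimal. ∎
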